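# Sufficient and necessary stability criteria for Valanis–Landel and Ogden materials – and the limits of polyconvex neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Neural networks based on signed singular values can approximate isotropic polyconvex energies on compact sets. This work asks how much is lost by demanding polyconvexity, or Ball's criterion, in place of material stability. It treats twice continuously differentiable Valanis–Landel energies in three dimensions, which include Ogden's models. All conditions are imposed for all admissible deformations.

For compressible energies $\sum_i w(\lambda_i)+h(J)$, rank-one convexity, quasiconvexity, polyconvexity and Ball's criterion are proven to be equivalent. For incompressible energies $\sum_i w(\lambda_i)$, rank-one convexity and Ball's criterion are each characterized by one explicit two-point inequality. Every rank-one convex energy of this form, normalized to vanish at the identity, lies within a factor of four of an energy satisfying Ball's criterion, and this factor is optimal. Under inversion symmetry, rank-one convexity is equivalent to polyconvexity. Without this symmetry, there is an incompressible Ogden material, with coefficients of both signs, that is strongly elliptic, is quasiconvex and admits minimizers, but that no polyconvex network can approximate. Whether rank-one convexity implies quasiconvexity for all incompressible Valanis–Landel energies remains open.

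## 1 Introduction

A constitutive model should exclude unstable materials and as little else as possible. Neural network models usually secure stability through polyconvexity, often through Ball's sufficient criterion [1]. Geuken et al. [2] replaced that criterion by the sufficient and necessary one of Wiedemann and Peter [3], which builds on Mielke [4], and obtained universal approximators for compressible and incompressible materials. In their experiments, Ball's criterion was adequate for the classical rubber models, but it failed for Mielke-type energies, in particular where the stress decreases in planar tension.

Two questions follow. What exactly does Ball's criterion exclude, and how large is the resulting error? And does polyconvexity itself exclude stable materials of a classical type? Limitations of polyconvex networks in applications are discussed by Klein et al. [5].

This work addresses both questions for Valanis–Landel materials [6], whose energy is a sum over the principal stretches. The incompressible class contains the Neo–Hooke, Mooney–Rivlin and Ogden [7] models, as well as the restriction to $J=1$ of the additive Mielke-type energy of [2]. It is also the class produced by plain sum pooling, the simplest of the Deep Set architectures raised in [2, Remark 1].

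Ellipticity conditions for isotropic materials go back to Sawyers and Rivlin [8], Knowles and Sternberg [9] and Zee and Sternberg [10]. In three dimensions they couple all three stretches. The closest earlier work is by Ghiba, Wollner and Neff [11], who ask for tractable ellipticity conditions on the scalar function $w$. They obtain a sufficient condition under inversion symmetry and leave the ellipticity of an explicit family open. For planar incompressible isotropic energies, rank-one convexity and polyconvexity coincide [4, 12]. In three dimensions, Ball's criterion is already known not to be necessary, because it implies Hill's inequality [13] while polyconvexity does not (see [14]). Quasiconvex functions that are not polyconvex are classical in unconstrained settings [15, 16]. No example among incompressible Ogden materials is known to the author.

The main contributions, all for energies of class $C^2$, are:

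- Equivalence of rank-one convexity and Ball's criterion for compressible Valanis–Landel energies (Theorem 1).
- Sufficient and necessary two-point criteria for rank-one convexity and for Ball's criterion in the incompressible case (Theorems 2 and 3).
- A sufficient and necessary criterion for the existence of a sum-pooled convex representative. Under inversion symmetry, it characterizes both polyconvexity and rank-one convexity (Theorem 4 and Corollary 5).
- The exact worst-case energy error of Ball's criterion on rank-one convex incompressible Valanis–Landel energies (Theorem 6).
- An incompressible Ogden material that is quasiconvex and admits minimizers but has positive distance from all polyconvex energies (Theorem 7).

Section 2 fixes the setting. Section 3 derives the criteria, and Section 4 applies them to approximation by networks. Section 5 constructs the Ogden material. Section 6 treats examples, including the family left open in [11].

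## 2 Energies and stability conditions

### 2.1 Compressible and incompressible Valanis–Landel materials

Let $\lambda_i$ be the principal stretches of $F$, let $J=\det F$, and let $w,h\in C^2(0,\infty)$. The energies under consideration are

$$\Psi(F)=\sum_{i=1}^3 w(\lambda_i)+h(J)\qquad\text{on } \mathrm{GL}^+(3), \tag{1}$$

$$\Psi^{\rm inc}(F)=\sum_{i=1}^3 w(\lambda_i)=\sum_{i=1}^3 f(x_i)\qquad\text{on } \mathrm{SL}(3). \tag{2}$$

Here $x_i=\log\lambda_i$ and $f(x)=w(e^x)$. Set $s=f'$. In the incompressible case, $s(x_i)$ is the principal Cauchy stress up to the pressure, and adding $px$ to $f$ does not change the energy. An *Ogden material* is one for which $w$ is a finite real linear combination of powers of $\lambda$. Equation (1) uses the full stretches, without a Flory split.

### 2.2 Stability conditions

An energy is *rank-one convex* if it is convex along every rank-one segment in its domain. It is *polyconvex* if it is the restriction of a convex, lower semicontinuous function of $(F,\operatorname{cof}F,\det F)$.

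Quasiconvexity is used in its strong, closed form. An energy is *quasiconvex* if

$$\int\Psi\,d\mu\ \ge\ \Psi\Big(\int F\,d\mu\Big) \tag{3}$$

for every homogeneous $W^{1,4}$ gradient Young measure $\mu$ concentrated on its domain, whenever the integral is defined. This implies Morrey's inequality for admissible Lipschitz test maps. The following standard facts are used [17]:

- Such a measure with barycenter $F_0$ is generated by $F_0+\nabla\varphi_n$, with $\varphi_n\in C_c^\infty((0,1)^3;\mathbb R^3)$ bounded in $W^{1,4}$.
- Integration against it commutes with minors.
- If $u_n\rightharpoonup u$ in $W^{1,4}$, then a subsequence of $\nabla u_n$ generates, at almost every point, such a measure with barycenter $\nabla u$.

Polyconvexity implies quasiconvexity, which implies rank-one convexity.

An incompressible isotropic energy satisfies *Ball's criterion* if it equals $G(\lambda_1,\lambda_2,\lambda_3,\lambda_1^{-1},\lambda_2^{-1},\lambda_3^{-1})$ for a convex, non-decreasing function $G:(0,\infty)^6\to\mathbb R$. This is the improved version in [2, Corollary 5]. The original version [1] also requires invariance of $G$ under separate permutations of the two triples. In the compressible case, the second triple is $(\lambda_2\lambda_3,\lambda_1\lambda_3,\lambda_1\lambda_2)$, and $J$ is a seventh argument without a monotonicity requirement. Both versions imply polyconvexity.

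Let $\Pi_3$ be the group generated by permutations and by even numbers of sign changes of the signed singular values $\nu_i$. The following result is [2, Corollary 2], based on [3]:

**(SSV)** *A $\Pi_3$-invariant function on $\{\nu_1\nu_2\nu_3=1\}$ defines a polyconvex energy if and only if it is a convex, lower semicontinuous function of $(\nu_1,\nu_2,\nu_3,\nu_1^{-1},\nu_2^{-1},\nu_3^{-1})$.*

### 2.3 Second variation in principal stretches

The function $W=\sum_i w(\lambda_i)$ is of class $C^2$ on $\mathrm{GL}^+(3)$. At $F=\operatorname{diag}(\lambda_i)$ with distinct stretches, the classical formula for its second derivative [18] reads

$$D^2W[H,H]=\sum_i w''(\lambda_i)H_{ii}^2+\sum_{i<j}q_{ij},\qquad q_{ij}=\tfrac12A_{ij}(H_{ij}+H_{ji})^2+\tfrac12B_{ij}(H_{ij}-H_{ji})^2, \tag{4}$$

where

$$A_{ij}=\frac{w'(\lambda_i)-w'(\lambda_j)}{\lambda_i-\lambda_j},\qquad B_{ij}=\frac{w'(\lambda_i)+w'(\lambda_j)}{\lambda_i+\lambda_j}.$$

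Write $s_i=s(x_i)$ and $\alpha_{ij}=\frac12(A_{ij}+B_{ij})=(s_i-s_j)/(\lambda_i^2-\lambda_j^2)$. If $H$ has rank one, then $H_{ij}H_{ji}=H_{ii}H_{jj}$, and therefore

$$q_{ij}=\alpha_{ij}(H_{ij}-H_{ji})^2+2A_{ij}H_{ii}H_{jj}=\alpha_{ij}(H_{ij}+H_{ji})^2-2B_{ij}H_{ii}H_{jj}. \tag{5}$$

## 3 Sufficient and necessary criteria

### 3.1 The compressible case

**Theorem 1 (Ball's criterion is necessary for compressible Valanis–Landel materials).** *For the energy (1), the following are equivalent:*

1. *$\Psi$ is rank-one convex on $\mathrm{GL}^+(3)$.*
2. *$\Psi$ is quasiconvex.*
3. *$\Psi$ is polyconvex.*
4. *$\Psi$ satisfies Ball's criterion, in either version.*
5. *For some $c\in\mathbb R$, the function $w+c\log$ is convex and non-decreasing, and $h-c\log$ is convex.*

*Proof.* Moving a multiple of the logarithm between $w$ and $h$ leaves $\Psi$ unchanged. Hence $5\Rightarrow4\Rightarrow3\Rightarrow2\Rightarrow1$.

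Assume 1. Take $F=\operatorname{diag}(\lambda,\mu,J/(\lambda\mu))$ and $H=(ae_1-be_2)\otimes(ae_1+be_2)$. By (4), (5) and continuity,

$$w''(\lambda)a^4+w''(\mu)b^4+2\,\frac{w'(\lambda)+w'(\mu)}{\lambda+\mu}\,a^2b^2+J^2h''(J)\Big(\frac{a^2}{\lambda}-\frac{b^2}{\mu}\Big)^2\ge0 \tag{6}$$

for all $\lambda,\mu,J>0$ and all $a,b$. Setting $b=0$ shows that $\kappa=\inf_J J^2h''(J)$ is finite. Replace $(w,h)$ by $(w-\kappa\log,\,h+\kappa\log)$, so that $\kappa=0$. Then $h$ is convex. Since $J$ is independent of $\lambda$ and $\mu$, inequality (6) also holds without its last term.

The choice $b=0$ now gives $w''\ge0$. The choice $\lambda=\mu$, $a=b$ shows that $\sigma(\lambda)=\lambda w'(\lambda)$ is non-decreasing. If $\sigma(0+)\ge0$, statement 5 holds with $c=0$.

Otherwise $w'(\mu)\to-\infty$ as $\mu\to0$. Fix $\lambda$ and $\varepsilon\in(0,1)$. For small $\mu$, the mixed coefficient in (6) is negative, so

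$$w''(\lambda)w''(\mu)\ge\Big(\frac{w'(\lambda)+w'(\mu)}{\lambda+\mu}\Big)^2\ge(1-\varepsilon)\frac{w'(\mu)^2}{\lambda^2}.$$

Thus $\lambda^2w''(\lambda)\,\frac{d}{d\mu}|w'(\mu)|^{-1}\ge1-\varepsilon$. Integration from $0$ gives $\lambda^2w''(\lambda)\ge(1-\varepsilon)|\sigma(\mu)|$. Consequently $c=-\sigma(0+)$ is finite and $\lambda^2w''(\lambda)\ge c$ for every $\lambda$. The function $w+c\log$ is therefore convex, and its derivative $(\sigma+c)/\lambda$ is non-negative. Finally, $h-c\log$ is convex because $c>0$. ∎

### 3.2 The incompressible case: rank-one convexity

Define

$$E(x,y)=s'(x)+s'(y)-\big(s(x)-s(y)\big)\tanh\frac{x-y}{2}. \tag{7}$$

The necessity of $E\ge0$ is the classical condition for waves in a principal plane [8, 10]. The new point is that it controls all three-dimensional directions.

**Theorem 2 (Rank-one convexity is decided in simple shear).** *For the energy (2), the following are equivalent:*

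1. *$\Psi^{\rm inc}$ is rank-one convex on $\mathrm{SL}(3)$.*
2. *For every $c\in\mathbb R$, the energy of the shear $\operatorname{diag}(e^c,e^c,e^{-2c})(I+\gamma\,e_1\otimes e_2)$ is convex in $\gamma$.*
3. *$E(x,y)\ge0$ for all $x,y\in\mathbb R$.*

*Proof.* The implication $1\Rightarrow2$ is immediate. With $\gamma=2\sinh t$, the energy in 2 equals $f(c+t)+f(c-t)+f(-2c)$. Its second derivative in $\gamma$ is $E(c+t,c-t)/(4\cosh^2t)$. Hence $2\Leftrightarrow3$.

Assume 3. Since $E(x,x)=2s'(x)$, the function $s$ is non-decreasing, and $\alpha_{ij}\ge0$. By invariance and continuity, it suffices to prove $D^2W[H,H]\ge0$ at diagonal $F$ with distinct stretches, for rank-one $H$ tangent to $\mathrm{SL}(3)$. Tangency means that the numbers $\xi_i=H_{ii}/\lambda_i$ sum to zero. Relabel the axes so that $\xi_1\xi_2\ge0$.

Set

$$C_{ij}=(s_i-s_j)\coth\frac{x_i-x_j}2,\qquad T_{ij}=(s_i-s_j)\tanh\frac{x_i-x_j}2.$$

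Direct computation gives

$$\lambda_i^2w''(\lambda_i)=s_i'-s_i,\qquad 2\lambda_i\lambda_jA_{ij}=C_{ij}-s_i-s_j,\qquad -2\lambda_i\lambda_jB_{ij}=T_{ij}-s_i-s_j.$$

Use the first expression in (5) for $q_{12}$ and the second for $q_{13}$ and $q_{23}$, and discard the squares. The terms $-s_i$ and $-s_i-s_j$ contribute $-(\sum s_i\xi_i)(\sum\xi_j)=0$. Substituting $\xi_3=-\xi_1-\xi_2$ yields

$$D^2W[H,H]\ge E(x_1,x_3)\,\xi_1^2+E(x_2,x_3)\,\xi_2^2+\big(2s_3'+C_{12}-T_{13}-T_{23}\big)\,\xi_1\xi_2. \tag{8}$$

For fixed $z$, define

$$\tau(x)=\tanh\frac{x-z}2,\qquad m_z(x)=\big(s(x)-s(z)\big)\big(1-\tau(x)^2\big)+2s'(z)\,\tau(x).$$

Since $\tau'=(1-\tau^2)/2$,

$$m_z'(x)=\big(1-\tau(x)^2\big)E(x,z)\ge0. \tag{9}$$

Take $z=x_3$ and $\tau_i=\tau(x_i)$. The identity $\coth\frac{x_1-x_2}2=\frac{1-\tau_1\tau_2}{\tau_1-\tau_2}$ gives

$$2s_3'+C_{12}-T_{13}-T_{23}=\frac{m_z(x_1)-m_z(x_2)}{\tau_1-\tau_2}\ge0 .$$

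All three terms in (8) are therefore non-negative. ∎

In particular, rank-one convexity makes $f$ convex. For Valanis–Landel energies it thus implies the non-strict Hill inequality, a relation asked about in [14].

### 3.3 The incompressible case: Ball's criterion

**Theorem 3 (Ball's criterion is decided in planar tension).** *For the energy (2), the following are equivalent:*

1. *$\Psi^{\rm inc}$ satisfies Ball's criterion, in either version.*
2. *The function $t\mapsto\Psi^{\rm inc}(\operatorname{diag}(t\lambda_1,\lambda_2/t,\lambda_3))$ is convex on $(0,\infty)$ whenever $\lambda_1\lambda_2\lambda_3=1$.*
3. *$s'(x)+s'(y)\ge s(x)-s(y)$ for all $x,y\in\mathbb R$.*
4. *$s'\ge|s-p|$ on $\mathbb R$ for some constant $p$.*

*Proof.* All six arguments of $G$ are convex in $t$, so $1\Rightarrow2$. The second derivative at $t=1$ is $s_1'+s_2'-s_1+s_2$, so $2\Rightarrow3$. Statement 3 says that $\sup(s-s')\le\inf(s+s')$, and any $p$ between these two numbers satisfies 4.

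Statement 4 says that

$$(s-p)e^{x}\quad\text{and}\quad(s-p)e^{-x}\quad\text{are non-decreasing.} \tag{10}$$

Define

$$w_+(\lambda)=\int_0^{\log\lambda}(s(x)-p)_+\,dx,\qquad w_-(\lambda)=\int_0^{\log\lambda}(p-s(-x))_+\,dx.$$

By (10), both have non-negative, non-decreasing derivatives. Moreover, $w(\lambda)=w(1)+p\log\lambda+w_+(\lambda)+w_-(1/\lambda)$. This gives Ball's criterion in its original version. ∎

The last step uses only (10) and needs no differentiability of $s$.

Statement 2 says that the nominal stress is monotone in planar tension, at any fixed transverse stretch. Within the Valanis–Landel class, the defect observed numerically in [2, Section 7.3.1] is therefore the only obstruction to Ball's criterion.

### 3.4 The incompressible case: a criterion based on signed singular values

Say that the energy (2) has a *sum-pooled representative* if there are $p\in\mathbb R$ and a convex function $\phi:\mathbb R^2\to\mathbb R$ such that

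$$w(|\nu|)=p\log|\nu|+\phi(\nu,1/\nu)\qquad\text{for all }\nu\ne0.$$

In that case $\Psi^{\rm inc}=\sum_i\phi(\nu_i,1/\nu_i)$ is polyconvex by (SSV).

**Theorem 4 (Sum-pooled representatives).** *The energy (2) has a sum-pooled representative if and only if, for some $p$, the function $g(x)=f(x)-px$ satisfies*

$$K(x,z):=\big(1+\cosh(x-z)\big)g''(x)-\sinh(x-z)\,g'(x)-g(x)+g(z)\ge0\qquad\text{for all }x,z. \tag{11}$$

*Proof.* The function $\phi$ exists if and only if the prescribed values on the hyperbola $\{\pm(e^y,e^{-y})\}$ have an affine support at every point. Indeed, the supremum of such supports is convex, and it is finite because the convex hull of the hyperbola is $\mathbb R^2$. By symmetry, only the positive branch needs to be considered.

A support at $(e^x,e^{-x})$ must be tangent to $g$. It therefore amounts to a number $t$ such that

$$g(y)\ge g(x)-t\pm\ell_t(y)\quad\text{for all }y,\qquad \ell_t(y)=t\cosh(y-x)+g'(x)\sinh(y-x). \tag{12}$$

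The plus inequality implies $t\le g''(x)$. The minus inequality at $y=z$ is equivalent to

$$t\ge t_z:=\frac{g(x)-g(z)+g'(x)\sinh(x-z)}{1+\cosh(x-z)}.$$

Together these give (11).

Conversely, assume (11), and fix $x$ and $z$. Regard

$$\Gamma=\frac{g(y)-g(z)}{\cosh^2\frac{y-z}2}$$

as a function of $\tau=\tanh\frac{y-z}2$. Its second derivative is $2K(y,z)$, so it is convex. For $t=t_z$, the right-hand side of the plus inequality in (12) equals $g(z)+\ell_t(z)+\ell_t(y)$. The same transformation turns this into the affine function $2\ell_t(z)+2\ell_t'(z)\tau$, which is tangent to $\Gamma$ at $y=x$. The plus inequality thus holds for every $t_z$. It then also holds for $t=\sup_z t_z\le g''(x)$, and this $t$ satisfies the minus inequality by construction. ∎

Note that $K(x,z)+K(z,x)=(1+\cosh(x-z))E(x,z)$. Rank-one convexity is exactly the symmetrized form of (11).

**Corollary 5 (Inversion symmetry).** *Suppose that $g(x)=f(x)-px$ satisfies $g(2x_0-x)=g(x)$ for some $p$ and $x_0$. This includes the case $w(\lambda)=w(1/\lambda)$. Then rank-one convexity, quasiconvexity, polyconvexity and the existence of a sum-pooled representative are all equivalent to*

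$$g''(x)\ge\tanh(x-x_0)\,g'(x)\qquad\text{for all }x. \tag{13}$$

*Proof.* Inequality (13) is $E(x,2x_0-x)\ge0$, so it follows from rank-one convexity. It says that $g(x)=\gamma(\sinh(x-x_0))$ with $\gamma$ even and convex. Then $\phi(X,Y)=\gamma\big(\frac12(e^{-x_0}X-e^{x_0}Y)\big)$ is a sum-pooled representative. ∎

## 4 Approximation by polyconvex neural networks

### 4.1 Sum-pooled networks

Input convex neural networks approximate continuous convex functions on compact convex sets [2, Lemma 6]. In one variable, non-negative weights suffice for convex non-decreasing functions. By Theorem 1, the polyconvex model $\sum_i\mathcal{NN}_1(\lambda_i)+\mathcal{NN}_2(J)$, with $\mathcal{NN}_1$ non-decreasing, therefore approximates every rank-one convex energy (1) on compact sets.

In the incompressible case, the model

$$\sum_{i=1}^3\Big(\mathcal{NN}(\lambda_i,1/\lambda_i)+\mathcal{NN}(-\lambda_i,-1/\lambda_i)\Big)$$

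is polyconvex by (SSV). Taking $\mathcal{NN}$ close to $\phi/2$, it approximates on compact sets every energy satisfying (11). This includes every rank-one convex, inversion-symmetric energy (2).

### 4.2 The exact worst-case error of Ball's criterion

**Theorem 6 (Ball's criterion is necessary up to the factor four).** *Let the energy (2) be rank-one convex with $\Psi^{\rm inc}(I)=0$. Then there is a continuous Valanis–Landel energy $\Psi_B$ satisfying Ball's criterion such that*

$$\tfrac14\Psi^{\rm inc}\le\Psi_B\le\Psi^{\rm inc}\qquad\text{on }\mathrm{SL}(3).$$

*The constant $\frac14$ cannot be increased, even if $\Psi^{\rm inc}$ is required to be smooth and polyconvex and $\Psi_B$ may be any isotropic energy satisfying Ball's criterion.*

The proof is given in Appendix A. After multiplying $\Psi_B$ by $8/5$, the theorem says that the worst-case relative energy error over $\mathrm{SL}(3)$ is exactly $3/5$.

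## 5 A quasiconvex Ogden material that polyconvex networks cannot approximate

**Theorem 7.** *For every $r>0$ there is an incompressible Ogden energy $\Psi_O$, with integer exponents and coefficients of both signs, that has the following properties.*

1. *$\Psi_O$ is quasiconvex and strongly elliptic on $\mathrm{SL}(3)$.*
2. *On every bounded Lipschitz domain, $\int\Psi_O(\nabla u)$ has a minimizer among the maps $u\in W^{1,4}$ with $\det\nabla u=1$ and prescribed boundary values, provided that one such map has finite energy.*
3. *There is $c>0$ such that every polyconvex energy $\Phi$ satisfies*
$$\sup\big\{|\Phi(F)-\Psi_O(F)| : F\in\mathrm{SL}(3),\ \max_i|\log\lambda_i|\le r\big\}\ge c.$$

The construction starts from a rescaled and smoothed version of the additive Mielke-type energy of [2]. This energy agrees with a null Lagrangian on symmetric matrices of two different signatures. Polyconvexity ties its values on the two sets together, whereas gradients cannot pass freely from one set to the other.

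The following lemma quantifies the last statement. It is a variant of known consequences of Šverák's theorem [16], compare Faraco and Zhong [19] and Ball and James [20]. A proof is included in Appendix B. The *index* of a symmetric matrix is its number of negative eigenvalues.

**Lemma 8.** *Let $\mathcal K_0$ and $\mathcal K_2$ be non-empty compact sets of invertible symmetric $3\times3$ matrices of index $0$ and $2$, and let $d=\operatorname{dist}(\cdot,\mathcal K_0\cup\mathcal K_2)$. There are an open neighborhood $\mathcal N$ of $\mathcal K_0$ in $\mathbb R^{3\times3}$ and a constant $C$ such that*
$$\mu(\mathcal N)\le C\int d^3\,d\mu$$
*for every homogeneous $W^{1,4}$ gradient Young measure $\mu$ with barycenter in $\mathcal K_2$.*

*Proof of Theorem 7.*

**Step 1: An auxiliary energy.** Set $\eta=r/19$. Choose a smooth, even, convex function $\gamma$ such that:

- $\gamma''(u)=0$ exactly for $\sinh2\eta\le|u|\le\sinh16\eta$, and $\gamma(u)=|u|$ there;
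- $\gamma''(u)=u^2$ for large $|u|$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,-\eta/2]$ and $\chi=1$ on $[\eta/2,\infty)$. For $\varepsilon>0$, define

$$g(y)=\gamma(\sinh y)-\varepsilon\chi(y),\qquad f(x)=g(x+3\eta).$$

Let $\Psi_\varepsilon$ be the energy (2) generated by $f$. It is convenient to regard it as a function of $S=e^{3\eta}F$. The singular values of $S$ are $e^{y_i}$ with $\sum y_i=9\eta$, and $\Psi_\varepsilon=\sum g(y_i)$. In Steps 2 and 3, $\nu$ denotes signed singular values of $S$.

**Step 2: Failure of polyconvexity.** Let $\mathcal C$ be the set of triples $\nu$ with product $e^{9\eta}$ that have one entry in $(e^{2\eta},e^{16\eta})$ and two entries in $(-e^{-2\eta},-e^{-16\eta})$. Define

$$\nu^0=(e^{15\eta},-e^{-3\eta},-e^{-3\eta})\in\mathcal C,\qquad \nu^*=(e^{3\eta},e^{3\eta},e^{3\eta}),\qquad N(\nu)=\tfrac12\sum_i(\nu_i-1/\nu_i).$$

Then

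$$\Psi_\varepsilon=N-\varepsilon\ \text{ on }\mathcal C,\qquad \Psi_\varepsilon(\nu^*)=N(\nu^*)-3\varepsilon. \tag{14}$$

*Claim: if $L(\nu)=\sum_i(a_i\nu_i+b_i/\nu_i)$ attains its maximum over $\mathcal C$ at $\nu^0$, then all its coefficients vanish.*

Let $\nu$ be any maximizer with $\nu_1>0$. Fix $j\in\{2,3\}$, put $\pi_j=\nu_1\nu_j$, and replace $(\nu_1,\nu_j)$ by $(t,\pi_j/t)$. Along this curve,

$$L=(a_1+b_j/\pi_j)\,t+(b_1+a_j\pi_j)/t+\text{const}.$$

Stationarity at $t=\nu_1$ shows that $L-L(\nu)=a(t-\nu_1)^2/t$ for some $a$. Values of $t$ near $\nu_1$ give $a\le0$. The value $t=\nu_j<0$ also corresponds to a point of $\mathcal C$ and gives $a\ge0$. Thus $L$ is constant along the curve, and

$$a_1\pi_j+b_j=0,\qquad b_1+a_j\pi_j=0.$$

Moving from $\nu^0$ along the curve for $j=2$ produces maximizers with different values of $\pi_3$. Hence $a_1=b_1=a_3=b_3=0$, and then $a_2=b_2=0$. This proves the claim.

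Write $m(\nu)=(\nu_i,1/\nu_i)_{i}\in\mathbb R^6$. By the claim and the supporting hyperplane theorem, $m(\nu^0)$ is an interior point of the convex hull of $m(\mathcal C)$. It is therefore a finite convex combination of $m(\nu^*)$, with some weight $\theta>0$, and of points of $m(\mathcal C)$. By (14), the corresponding average of $\Psi_\varepsilon$ equals $\Psi_\varepsilon(\nu^0)-2\theta\varepsilon$.

For a polyconvex energy, the same average over the corresponding diagonal matrices is at least the value at $\nu^0$. All matrices involved satisfy $|\log\lambda_i|\le19\eta=r$. On this range, $\Psi_\varepsilon$ thus has distance at least $\theta\varepsilon$ from every polyconvex energy.

**Step 3: Quasiconvexity at most barycenters.** Let $\mathcal I=[-17\eta,-\eta]$. Put $\Delta_z=-\varepsilon$ for $z\in\mathcal I$ and $\Delta_z=\varepsilon$ otherwise. It is shown next that, for small $\varepsilon$ and every $z$, some linear combination $\ell_z$ of $e^y$ and $e^{-y}$ satisfies

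$$g(y)-g(z)\ge\ell_z(y)-\ell_z(z),\qquad g(y)-g(z)\ge-\ell_z(y)-\ell_z(z)+\Delta_z\qquad\text{for all }y. \tag{15}$$

Define

$$b(u,v)=\gamma(v)-\gamma(u)-\gamma'(u)(v-u)\ge0,\qquad \beta=b\big(\sinh\eta,\sinh\tfrac\eta2\big)>0.$$

By convexity, $b(u,v)=b(-u,-v)\ge\beta$ whenever $u\ge\sinh\eta$ and $v\le\sinh\frac\eta2$. Put $u=\sinh z$, and first try $\ell_z(y)=\gamma'(u)\sinh y$. Then (15) becomes

$$b(u,\sinh y)-\varepsilon\big(\chi(y)-\chi(z)\big)\ge0,\qquad b(u,-\sinh y)-\varepsilon\big(\chi(y)-\chi(z)\big)\ge\Delta_z. \tag{16}$$

Let $\varepsilon\le\beta$. There are three cases.

- If $z\ge\eta$, the first inequality is clear. The second holds for $y\le-\eta/2$ because $\chi(y)=0$, and for all other $y$ because $b\ge\beta$.
- If $z\in\mathcal I$, the second inequality is clear. The first holds by the same distinction.
- If $|z|\le\eta$ or $z\le-17\eta$, then $u$ stays a fixed distance from the zero set of $\gamma''$. This zero set is bounded, and $\gamma''$ is bounded below away from it. Hence, with a uniform $c>0$,
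$$b(u,\sinh y)\ge c(\sinh y-\sinh z)^2\ge2c\big(\cosh(y-z)-1\big).$$
Add $c\cosh(y-z)-\varepsilon\chi'(z)\sinh(y-z)$ to $\ell_z$. Then the two left-hand sides in (16) are replaced by quantities that are at least $(c-C\varepsilon)(\cosh(y-z)-1)$ and $(c-C\varepsilon)(\cosh(y-z)+1)$, where $C$ depends only on $\chi$. This gives (15) for small $\varepsilon$.

Now let a barycenter have singular values $e^{z_i}$, with at most one $z_i$ in $\mathcal I$. Then $\Delta_{z_i}+\Delta_{z_j}\ge0$ for $i\ne j$. Write $\ell_{z_i}(y)=a_ie^y+b_ie^{-y}$. Every admissible $\nu$ has zero or two negative entries, so summing (15) gives

$$\Psi_\varepsilon(\nu)\ge\sum_i\big(g(z_i)-\ell_{z_i}(z_i)+a_i\nu_i+b_i/\nu_i\big),$$

with equality at $\nu_i=e^{z_i}$. By (SSV), the maximum of the right-hand side over $\Pi_3$ is a polyconvex minorant that touches $\Psi_\varepsilon$ at the barycenter. Inequality (3) follows for this barycenter.

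**Step 4: Quasiconvexity at the remaining barycenters.** After rotating the Young measure $\mu$, its barycenter is

$$S_0=\operatorname{diag}(e^{z_1},-e^{z_2},-e^{z_3}),\qquad z_2,z_3\in\mathcal I,\quad z_1\in[11\eta,43\eta].$$

All constants in this step are independent of $S_0$ and $\varepsilon$. Set

$$M(S)=\tfrac12(S-S^{-T})=\tfrac12\big(S-e^{-9\eta}\operatorname{cof}S\big).$$

Its singular values are $\sigma_i=|\sinh y_i|$, and $\int M\,d\mu=M(S_0)=\operatorname{diag}(u_i)$ with $u_i=|\sinh z_i|\ge\sinh\eta$. Define

$$D(S)=\sum_i\big(\gamma(\sigma_i)-\gamma(u_i)-\gamma'(u_i)(M_{ii}-u_i)\big).$$

Then

$$\int\Psi_\varepsilon\,d\mu-\Psi_\varepsilon(S_0)=\int D\,d\mu-\varepsilon\int\Big(\sum_i\chi(y_i)-1\Big)d\mu. \tag{17}$$

To bound $D$ from below, let $a=\gamma'(\sinh\eta)>0$. Decompose $\gamma(u)=\rho(u)+a|u|+\tilde\gamma(u)$, where $\rho(u)=b(\sinh\eta,|u|)$ for $|u|\le\sinh\eta$ and $\rho=0$ otherwise. The function $\tilde\gamma$ is even and convex. The singular values weakly majorize the absolute diagonal entries, so $\sum\tilde\gamma(\sigma_i)\ge\sum\tilde\gamma(M_{ii})$. The contribution of $\tilde\gamma$ to $D$ is therefore non-negative, and

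$$D\ge\sum_i\rho(\sigma_i)+a\Big(\sum_i\sigma_i-\operatorname{tr}M\Big)\ge0. \tag{18}$$

The quartic growth of $\gamma$ also gives $|S|^4\le C(1+D)$. Choose $R\ge 2e^{3\eta}$ such that $D\le1$ implies $|S|\le R$. Let $\mathcal K_j$ be the set of symmetric matrices of index $j$, determinant $e^{9\eta}$ and norm at most $R$. Then $S_0\in\mathcal K_2$. With $d$ and $\mathcal N$ from Lemma 8, the following bounds hold on $\{\det S=e^{9\eta}\}$:

$$d^3\le CD,\qquad \sum_i\chi(y_i)-1\le2\cdot\mathbf 1_{\mathcal N}+CD. \tag{19}$$

For any fixed $\delta_0>0$, both bounds follow from the growth estimate where $D\ge\delta_0$. It remains to consider $D<\delta_0$, with $\delta_0<\min(1,\beta)$ small. Then (18) forces $|y_i|>\eta/2$ for all $i$. Write the polar decomposition as $S=Qe^Y$ with $Y$ symmetric, and set

$$O=Q\operatorname{sgn}Y,\qquad V=|\sinh Y|,\qquad \hat S=(\operatorname{sgn}Y)\,e^Y,$$

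in the sense of matrix functions. Then $O$ is orthogonal, $\hat S$ is symmetric, $M=OV$ and $S=O\hat S$. Moreover,

$$\sum_i\sigma_i-\operatorname{tr}M=\tfrac12\operatorname{tr}\big((I-O)^T(I-O)V\big)\ge\tfrac12\sinh(\eta/2)\,|I-O|^2.$$

Hence $|I-O|^2+|S-\hat S|^2\le CD$. For small $\delta_0$ this gives $\det O=1$, so that $\hat S\in\mathcal K_0\cup\mathcal K_2$. The first bound in (19) follows. If $\hat S\in\mathcal K_2$, two of the $y_i$ are below $-\eta/2$ and $\sum\chi(y_i)=1$. If $\hat S\in\mathcal K_0$, then $S\in\mathcal N$ for small $\delta_0$. This proves the second bound.

By (19) and Lemma 8, the last integral in (17) is at most $C\int D\,d\mu$. It is also at most $2$. Thus (17) is non-negative for small $\varepsilon$. Fix such an $\varepsilon$. Steps 3 and 4 show that $\Psi_\varepsilon$ is quasiconvex.

**Step 5: Passage to Ogden form.** Given $\delta>0$, choose a polynomial $P$ such that $x\mapsto P(e^x)-f(x)$ and its first two derivatives are bounded by $\delta$ on $[-r-2,r+2]$. For an integer $n>\max(4,\deg P)$, define

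$$f_O(x)=P(e^x)+2\delta\cosh2x+\frac{\cosh nx}{\cosh n(r+1)},\qquad k=f_O-f-\delta\cosh2x.$$

Then $k''\ge|k'|$ on $\mathbb R$ for large $n$. For $|x|\le r+2$, the term $\delta\cosh2x$ contributes at least $2\delta$ to $k''-|k'|$, which compensates for the approximation error. For $|x|\ge r+2$, the last term contributes at least $\frac12(n^2-n)e^{n(|x|-r-1)}$. This dominates the derivatives of $P(e^x)$ and $f$, whose exponential growth rates are fixed.

By Theorem 3, $\sum k(x_i)$ is polyconvex. Hence the Ogden energy

$$\Psi_O=\sum_if_O(x_i)=\Psi_\varepsilon+\sum_ik(x_i)+\frac\delta2\big(|F|^2+|\operatorname{cof}F|^2\big)$$

is quasiconvex, and the last term makes it strongly elliptic. This proves 1.

For small $\delta$ and large $n$, one has $|\Psi_O-\Psi_\varepsilon|\le\theta\varepsilon/2$ wherever $\max|x_i|\le r$. Step 2 then gives 3. Some non-constant power has a negative coefficient, since otherwise $\Psi_O$ would satisfy Ball's criterion.

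Finally, $\Psi_O\ge c|F|^n-C$. A minimizing sequence therefore has a subsequence that converges weakly in $W^{1,4}$ to some $u$ and generates Young measures $\mu_X$ supported in $\mathrm{SL}(3)$. The limit is admissible because the determinant commutes with $\mu_X$. By (3), the infimum is at least $\iint\Psi_O\,d\mu_X\,dX\ge\int\Psi_O(\nabla u)\,dX$. This proves 2. ∎

## 6 Examples

### 6.1 The exponential Valanis–Landel energy

Ghiba, Wollner and Neff [11] proved that $\sum_i\exp(k\log^2\lambda_i)$ is polyconvex on $\mathrm{SL}(3)$ for $k\ge1/6$. They left its rank-one convexity for $0<k<1/6$ open.

For $f(x)=e^{kx^2}$ with $k>0$, inequality (13) reads $1+2kx^2\ge x\tanh x$. The energy is therefore rank-one convex, quasiconvex and polyconvex exactly when

$$k\ge k_*=\max_{x>0}\frac{x\tanh x-1}{2x^2}\approx0.1186.$$

For even $f$, Theorem 3 reduces to $f''\ge|f'|$, which here reads $1+2kx^2\ge|x|$. Ball's criterion thus holds exactly when $k\ge1/8$. Since $\tanh x<1$, one has $k_*<1/8$. For $k_*\le k<1/8$, the energy is polyconvex and violates Ball's criterion.

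### 6.2 The additive Mielke-type energy

On $\mathrm{SL}(3)$, the smooth additive energy of [2, Section 7.3.3] is generated by $f(x)=a^{-1}\log\cosh(2a\sinh x)$ with $a>0$. It satisfies (13). However,

$$f''(x)-f'(x)=-2e^{-x}\tanh(2a\sinh x)+\frac{4a\cosh^2x}{\cosh^2(2a\sinh x)}$$

is negative for large $x$. By Theorem 3, this energy violates both versions of Ball's criterion for every $a$.

## 7 Conclusion

For compressible energies of the form (1), Ball's criterion excludes no globally rank-one convex material. For incompressible Valanis–Landel energies, the results give the following hierarchy, in which each condition implies the next.

| Condition | Characterization or position |
|---|---|
| Ball's criterion | $s'(x)+s'(y)\ge s(x)-s(y)$ |
| Sum-pooled representative | Inequality (11); strictly weaker than Ball's criterion |
| Polyconvexity | Equivalent to (13) under inversion symmetry |
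| Quasiconvexity | Strictly weaker than polyconvexity, even for Ogden materials |
| Rank-one convexity | $s'(x)+s'(y)\ge(s(x)-s(y))\tanh\frac{x-y}2$ |

The first and last classes differ by the sharp factor four in energy. Signed singular values remove the loss entirely under inversion symmetry. In general, even a universal polyconvex network misses some Ogden materials that are stable and admit minimizers.

Three matters are not settled here. No closed-form criterion is given for polyconvexity of a general incompressible Valanis–Landel energy. The coefficients and the distance in Theorem 7 are not explicit, and the distance may be small. Finally, it remains open whether $E\ge0$ implies quasiconvexity, an implication that fails for general frame-indifferent energies [21].

## Appendix A: Proof of Theorem 6

**Reduction.** Normalize $f(0)=s(0)=0$, and put $\hat s(t)=-s(-t)$. Both $s$ and $\hat s$ are non-negative and non-decreasing on $[0,\infty)$. It suffices to find $p$ such that

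$$\pi+\big(\tfrac14\sigma(x)-\pi\big)e^{\pm(y-x)}\le\sigma(y)\qquad\text{for }0\le x\le y \tag{20}$$

holds for both signs and for both pairs $(\sigma,\pi)=(s,p)$ and $(\sigma,\pi)=(\hat s,-p)$.

Indeed, let $\tilde\sigma(y)$ be the supremum of the left-hand side over $x\in[0,y]$ and both signs. Then $\sigma/4\le\tilde\sigma\le\sigma$. For fixed $x$, the larger of the two expressions solves $\varphi'=|\varphi-\pi|$. Hence $(\tilde\sigma-\pi)e^{\pm y}$ are both non-decreasing. Use the function obtained from $s$ on $[0,\infty)$, and the odd reflection of the one obtained from $\hat s$ on $(-\infty,0]$. The resulting function $\tilde s$ satisfies (10). Its primitive $\tilde f$ with $\tilde f(0)=0$ satisfies $f/4\le\tilde f\le f$ and generates $\Psi_B$.

**Choice of $p$.** For $0\le x<y$ and $d=y-x$, set

$$q(x,y)=\frac{\frac14e^ds(x)-s(y)}{e^d-1}.$$

If $q\le0$ everywhere, and likewise for $\hat s$, then (20) holds with $p=0$. Otherwise, after replacing $f(x)$ by $f(-x)$ if necessary, assume $p:=\sup q>0$.

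Fix $x,y$ with $q=q(x,y)>0$, and write $c=\cosh\frac d2$ and $\varsigma=\sinh\frac d2$. Since $s(x)\ge4q$,

$$c^2s(x)-s(y)\ge q(e^d-1)+\tfrac12s(x)\ge q(e^d+1)\ge4qc\varsigma. \tag{21}$$

For $z\le x$, the inequality $m_z(y)\ge m_z(x)$ from (9) can be written as

$$2\varsigma\,s'(z)\ge\varrho\big(s(x)-s(z)\big)-\frac{s(y)-s(z)}{\varrho},\qquad \varrho=c+\varsigma\tanh\frac{x-z}2\ge c. \tag{22}$$

For $z\le0$, combine this with (21) and with $\varrho-1/\varrho\ge2\varsigma\tanh\frac{x-z}2$. The result is

$$s'(z)\ge2q+|s(z)|\tanh\tfrac{|z|}2.$$

For $0\le z\le x$, the right-hand side of (22) increases with $\varrho$. Replacing $\varrho$ by $c$ and using $c-1/c\le\varsigma$ gives $s'(z)\ge2q-s(z)/2$. This also holds for $z\ge x$, where $s(z)\ge4q$.

Taking the supremum over $q$ shows that $p$ is finite and that

$$\hat s'(t)\ge2p+\hat s(t)\tanh\tfrac t2,\qquad s'(t)+s(t)\ge p\qquad\text{for }t\ge0. \tag{23}$$

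For the pair $(s,p)$, the plus case of (20) is the definition of $p$. The minus case holds because $(s-p)e^t$ is non-decreasing by (23).

For the pair $(\hat s,-p)$, the minus case is immediate. For the plus case, divide the first inequality in (23) by $\cosh^2\frac t2$ and integrate from $x$ to $y$. With $\varrho_0=\cosh\frac y2/\cosh\frac x2\ge\cosh\frac d2$, this gives

$$\hat s(y)\ge\varrho_0^2\,\hat s(x)+4p\varrho_0\sinh\tfrac d2\ge\tfrac14e^d\hat s(x)+p(e^d-1).$$

This completes the proof of (20).

**Optimality.** For small $\eta>0$, let $\Psi^{\rm inc}$ be generated by $\sqrt{\sinh^2(x-\eta)+\eta^6}$ minus its value at $x=0$. This energy is smooth, and it is polyconvex by Corollary 5. Put $\delta=\eta^2$ and consider the logarithmic strains

$$x=(\eta+\delta)\big(1,-\tfrac12,-\tfrac12\big),\qquad y^*=(\eta,\eta,-2\eta).$$

Then $\Psi^{\rm inc}(x)=2\delta+O(\eta^3)$ and $\Psi^{\rm inc}(y^*)=O(\eta^3)$.

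Let $\Psi_B\le\Psi^{\rm inc}$ satisfy Ball's criterion. Take a subgradient of $G$ at the state $x$ and average over the exchange of the indices 2 and 3. This gives $a_1,b_1,a,b\ge0$ such that, for every trace-free $y$ and $\xi=y-x$,

$$\Psi_B(y)\ge\Psi_B(x)+a_1(e^{\xi_1}-1)+b_1(e^{-\xi_1}-1)+a(e^{\xi_2}+e^{\xi_3}-2)+b(e^{-\xi_2}+e^{-\xi_3}-2).$$

Taking $y=t(1,-\frac12,-\frac12)$ with $t\to\infty$ shows that $a_1\le e^\delta/2$.

At $y=y^*$ one has $\xi=(-\delta,\frac{\delta+3\eta}2,\frac{\delta-3\eta}2)$. The last three terms are non-negative, because $\cosh\frac{3\eta}2\ge e^{\delta/2}$ for small $\eta$. Therefore

$$\Psi_B(x)\le\Psi^{\rm inc}(y^*)+a_1\delta\le\tfrac12\delta+O(\eta^3).$$

It follows that $\Psi_B(x)/\Psi^{\rm inc}(x)\le\frac14+O(\eta)$, uniformly in $\Psi_B$. ∎

## Appendix B: Proof of Lemma 8

For a symmetric matrix $X$, let $\mathcal S(X)=|\det X|$ if $X$ has index 2, and $\mathcal S(X)=0$ otherwise. Šverák's theorem [16] states that the mean of $\mathcal S(S_0+\nabla^2\psi)$ over the unit cube is at least $\mathcal S(S_0)$, for every symmetric $S_0$ and every smooth, compactly supported $\psi$. The usual rescaling and cut-off extend this to periodic $\psi$. Since the determinant is a null Lagrangian, the function $\mathcal T=\det-\mathcal S$ satisfies

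$$\int_{(0,1)^3}\mathcal T(S_0+\nabla^2\psi)\le0\qquad\text{for }S_0\in\mathcal K_2. \tag{24}$$

Choose $\delta,c>0$ such that symmetric matrices within distance $2\delta$ of $\mathcal K_2$ have index 2, and those within distance $2\delta$ of $\mathcal K_0$ are positive definite with determinant at least $c$. Let $\mathcal N=\{\operatorname{dist}(\cdot,\mathcal K_0)<\delta\}$. For every matrix $S$ and every symmetric $X$,

$$c\,\mathbf 1_{\mathcal N}(S)\le\mathcal T(X)+C\big(d(S)^3+|S-X|^3\big). \tag{25}$$

Indeed, if $d(S)<\delta$ and $|S-X|<\delta$, then $\mathcal T(X)\ge c$ for $S\in\mathcal N$ and $\mathcal T(X)=0$ otherwise. In all other cases the bracket is at least $\delta^3$ and controls $1+|X|^3$.

Let $S_n=S_0+\nabla\varphi_n$ generate $\mu$ as in Section 2.2, and solve $\Delta\psi_n=\operatorname{div}\varphi_n$ periodically. The field $\varphi_n-\nabla\psi_n$ is divergence-free and has the same curl as $\varphi_n$. The Calderón–Zygmund inequality gives

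$$\|\nabla\varphi_n-\nabla^2\psi_n\|_{L^3}\le C\|\operatorname{skew}S_n\|_{L^3}\le C\|d(S_n)\|_{L^3}.$$

Integrate (25) with $S=S_n$ and $X=S_0+\nabla^2\psi_n$, and use (24). This yields $|\{S_n\in\mathcal N\}|\le C\int d(S_n)^3$. The set $\mathcal N$ is open, and $d(S_n)^3$ is equi-integrable because $S_n$ is bounded in $L^4$. Passing to the limit proves the lemma. ∎
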